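\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\ind}{\mathbf{1}}

\title{An Elementary Proof of the Asymptotic Normality of the Conditional Value-at-Risk based Pickands Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Conditional Value-at-Risk (CVaR)-based Pickands estimator recovers the extreme value index $\gamma$ from four averages of upper order statistics. \citet{LPa} obtain its asymptotic normality for $\gamma<1/2$ from a functional limit theorem for the tail quantile process. This paper proves the same theorem from Lyapunov's central limit theorem and Potter's bound. Each average is, up to a negligible error, a sum of independent excesses, and the bias is an average of a single function of one variable. The proof uses no process convergence, no Brownian approximation and no uniform second-order inequality, and it treats all $\gamma<1/2$ at once. Two misprints in the stated asymptotic variance are corrected.
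\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X_1,\dots,X_n$ be independent with distribution function $F$, and write $X_1^{(n)}\ge\dots\ge X_n^{(n)}$ for their order statistics. We assume $F\in\mathscr D(G_\gamma)$: after an affine normalization, $X_1^{(n)}$ converges in law to
\[
G_\gamma(x)=\exp\{-(1+\gamma x)^{-1/\gamma}\},\qquad 1+\gamma x>0 .
\]
The parameter $\gamma$ is the extreme value index. Here and below, formulas are extended to $\gamma=0$ by continuity.

\citet{Pickands} estimated $\gamma$ from a ratio of two spacings of order statistics, and \citet{Yun} let the spacings depend on two parameters $u,v\in(0,\infty)\setminus\{1\}$. \citet{Chen} replaced the order statistics by the empirical CVaRs
\[
Y_k^{(n)}:=\frac1k\sum_{j=1}^kX_j^{(n)},\qquad 1\le k\le n .
\]
With $[\,\cdot\,]$ the integer part, the resulting CVaR-based Pickands estimator is
\begin{equation}\label{eq:estimator}
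\widehat\gamma_{n,m}(u,v):=\frac{\log R_n}{\log v},\qquad
R_n:=\frac{Y_m^{(n)}-Y_{[um]}^{(n)}}{Y_{[vm]}^{(n)}-Y_{[uvm]}^{(n)}} .
\end{equation}

The main theorem of \citet{LPa} is that \eqref{eq:estimator} is asymptotically normal when $\gamma<1/2$ and a second-order condition holds. Their argument starts from the convergence of the tail quantile process in the Skorohod space $D(0,\infty)$ \citep{RS}. It then integrates both that limit and the second-order condition down to the origin. Each integration calls for an additional bound near zero. Averaging is not continuous on $D(0,\infty)$, as the sequence $j\ind_{(0,1/j)}\to0$ shows, and the second-order remainder needs an integrable majorant. These bounds can be drawn from the weighted Brownian approximation and the uniform second-order inequality of \citet{Drees}; see \citet[Theorems 2.4.2 and 2.3.6]{dHF}. That route leaves the work inside two substantial theorems. The later treatment of a wider class of estimators by \citet{LPb}, which follows \citet{Segers}, also rests on a Brownian approximation, and it assumes an absolutely continuous tail quantile function.

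The proof given here replaces these tools by two observations. First, the sum of the $k$ largest observations can be compared directly with the sum of the excesses over a deterministic threshold. Measured from that threshold and normalized, the two sums differ in $O_p(\sqrt k)$ terms, each of size $o_p(1)$. The second sum has independent terms, so Lyapunov's theorem applies. Second, the estimator involves only one linear combination of four quantile levels. If this combination is formed \emph{before} averaging, the second-order condition is needed only at the points $u$, $v$ and $uv$, and no uniformity in that condition has to be proved.

The first device is classical. It is closely related to the minimization formula of \citet{RU}. For its use at a fixed probability level see \citet{BJPZ} and, in the form closest to ours, \citet[Corollary 3.1]{WZ}. At intermediate levels, \citet{Lo}, following \citet{CM}, bounds the remainder in the same way, but treats the leading term by a weighted Brownian-bridge approximation. \citet{CHM} describe all limit laws of a single extreme sum, and \citet{DHS} develop a general method for removing the random threshold from empirical mean excesses. The second observation is an application of Karamata's theorem to the bias term of Yun's estimator. Our contribution is to combine the two into a short and complete proof. None of the results mentioned in this paragraph is assumed.

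Section \ref{sec:rv} states the conditions and two deterministic lemmas. Section \ref{sec:cvar} gives the joint limit law of the empirical CVaRs, Section \ref{sec:main} gives the main theorem, and Section \ref{sec:conclusion} concludes. All proofs are in Appendix \ref{app}.

\section{Regular Variation Conditions and CVaR Contrasts}\label{sec:rv}

\subsection{The First-order Condition}

Throughout, $m=m(n)$ is an intermediate sequence of integers, that is, $m\to\infty$ and $r:=n/m\to\infty$. Put $U(x):=F^{-1}(1-1/x)$ for $x>1$. A positive measurable function $\kappa$ belongs to $RV_\alpha$ if $\kappa(x/y)/\kappa(x)\to y^{-\alpha}$ as $x\to\infty$, for every $y>0$.

We quote two textbook facts on regular variation. The first is that $F\in\mathscr D(G_\gamma)$ if and only if there is $a\in RV_\gamma$ with
\begin{equation}\label{eq:first}
\lim_{x\to\infty}\frac{U(x/y)-U(x)}{a(x)}=h_\gamma(y):=\frac{y^{-\gamma}-1}{\gamma},\qquad y>0
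\end{equation}
\citep[Theorems 1.1.6 and B.2.1]{dHF}. The second is Potter's bound \citep[Theorem 1.5.6]{BGT}: if $\kappa\in RV_\alpha$ and $\beta>\alpha$, then for all large $x$,
\begin{equation}\label{eq:potter}
\kappa(x/s)\le2s^{-\beta}\kappa(x),\qquad 0<s\le1 .
\end{equation}
The following consequence is standard; we include its short proof.

\begin{lemma}\label{lem:envelope}
Assume \eqref{eq:first} and let $\beta>\max(\gamma,0)$. There is a constant $C$ such that, for all large $x$,
\[
0\le U(x/s)-U(x)\le Cs^{-\beta}a(x),\qquad 0<s\le1 .
\]
\end{lemma}

In particular, when $\gamma<1$, the CVaR at tail probability $p\in(0,1)$ is finite. We denote it by
\begin{equation}\label{eq:V}
V(p):=\frac1p\int_0^pF^{-1}(1-s)\,ds=\int_0^1U\Big(\frac1{ps}\Big)\,ds .
\end{equation}

\subsection{The Second-order Conditions}

\begin{condition}\label{cond1}
There are $\rho\le0$ and $A\in RV_\rho$ with $A(x)\to0$ such that the limit
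\begin{equation}\label{eq:second}
H_{\gamma,\rho}(y):=\lim_{x\to\infty}\frac1{A(x)}\left\{\frac{U(x/y)-U(x)}{a(x)}-h_\gamma(y)\right\}
\end{equation}
exists and is finite for every $y>0$.
\end{condition}

\begin{condition}\label{cond2}
$\sqrt m\,A(n/m)\to0$.
\end{condition}

These are the conditions of \citet{LPa}, except that we do not prescribe the form of $H_{\gamma,\rho}$. It may vanish identically. An eventually negative $A$ is covered by changing the signs of $A$ and $H_{\gamma,\rho}$.

Fix $u,v\in(0,\infty)\setminus\{1\}$ and define the contrast
\[
L[\phi]:=\phi(1)-\phi(u)-v^\gamma\{\phi(v)-\phi(uv)\}.
\]
It vanishes on constants. It also vanishes on $h_\gamma$, because $h_\gamma(1)=0$ and
\begin{equation}\label{eq:cocycle}
h_\gamma(yz)=h_\gamma(y)+y^{-\gamma}h_\gamma(z).
\end{equation}

\begin{lemma}\label{lem:contrast}
Assume \eqref{eq:first} and Condition \ref{cond1} with $\gamma<1$. As $x\to\infty$,
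\begin{align}
\frac{V(v/x)-V(uv/x)}{a(x)}&\to g(v,uv):=\frac{h_\gamma(v)-h_\gamma(uv)}{1-\gamma}\ne0,\label{eq:denominator}\\
\frac{L[V(\cdot/x)]}{a(x)A(x)}&\to\frac{L[H_{\gamma,\rho}]}{1-\gamma-\rho}.\label{eq:bias}
\end{align}
\end{lemma}

\section{A Central Limit Theorem for the Empirical CVaR}\label{sec:cvar}

Define
\[
\tilde B_n(t):=\sqrt m\,\frac{Y_{[mt]}^{(n)}-V(t/r)}{a(r)},\qquad 1/m\le t<r,
\]
and $\tilde B_n(t):=0$ for all other $t>0$. The next theorem needs no second-order condition.

\begin{theorem}\label{thm:cvar}
Let $F\in\mathscr D(G_\gamma)$ with $\gamma<1/2$, and let $m$ be any intermediate sequence. The finite-dimensional distributions of $\tilde B_n$ converge to centered normal laws with covariance
\begin{equation}\label{eq:cov}
\sigma(t_1,t_2)=\sigma(t_2,t_1):=\frac{t_1^{-2\gamma}}{(1-\gamma)\,t_2}\left\{\frac2{1-2\gamma}-h_\gamma\Big(\frac{t_2}{t_1}\Big)\right\},\qquad 0<t_1\le t_2 .
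\end{equation}
\end{theorem}

Formula \eqref{eq:cov} is the covariance of \citet[Section 3]{LPa}, written without a separate case for $\gamma=0$. The proof also extends to their functional limit theorem, now without Conditions \ref{cond1} and \ref{cond2}. This extension plays no part in the main theorem and is proved last.

\begin{corollary}\label{cor:process}
Under the assumptions of Theorem \ref{thm:cvar}, $\tilde B_n\Rightarrow\tilde B$ in $D(0,\infty)$, where $\tilde B(t):=t^{-1}\int_0^ts^{-\gamma-1}W(s)\,ds$ for a standard Brownian motion $W$.
\end{corollary}

\section{Asymptotic Normality of the Estimator}\label{sec:main}

Theorem \ref{thm:cvar} describes the fluctuations of $R_n$, and Lemma \ref{lem:contrast} describes its centering. Together they give Theorem 4.1 of \citet{LPa}.

\begin{theorem}[Asymptotic Normality]\label{thm:main}
Let $F\in\mathscr D(G_\gamma)$ with $\gamma<1/2$, and assume Conditions \ref{cond1} and \ref{cond2}. For all $u,v\in(0,\infty)\setminus\{1\}$, the estimator \eqref{eq:estimator} is well defined with probability tending to one, and
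\[
\sqrt m\,\big(\widehat\gamma_{n,m}(u,v)-\gamma\big)\xrightarrow{d}
\mathcal N\left(0,\ \frac{\sigma_\gamma^2(u,v)}{v^{2\gamma}\,(\log v)^2\,g^2(v,uv)}\right),
\]
where
\begin{equation}\label{eq:variance}
\begin{split}
\sigma_\gamma^2(u,v)={}&\frac{2(1+v^{-1})(1+u^{-2\gamma-1})}{(1-\gamma)(1-2\gamma)}-2\sigma(1,u)-2v^{2\gamma}\sigma(v,uv)\\
&+2v^\gamma\{\sigma(1,uv)+\sigma(u,v)-\sigma(1,v)-\sigma(u,uv)\}.
\end{split}
\end{equation}
\end{theorem}

\begin{remark}\label{rem:misprints}
Expression \eqref{eq:variance} is the quadratic form of $\sigma$ with weights $(1,-1,-v^\gamma,v^\gamma)$ at the points $(1,u,v,uv)$. The same quadratic form appears in the proof of \citet{LPa}, but its printed expansion has two misprints. The term $v^{2\gamma}\sigma(v,uv)$ has the wrong sign, and the first term lacks the factor $2$ when $\gamma=0$.

As a check, take $\gamma=0$ and $u=v=2$. Then $\sigma_0^2(2,2)=3/2-2\log2$, and the limiting variance is about $0.152$ times the value $3/\{4(\log2)^4\}$ for the Pickands estimator \citep{DdH}. This lies in the range $0.15$ to $0.45$ reported by \citet[Section 5]{LPa}, whereas the printed expansion would give about $0.74$.
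\end{remark}

\begin{remark}
The proof uses \eqref{eq:second} only for $y\in\{u,v,uv\}$. If Condition \ref{cond2} is relaxed to $\sqrt m\,A(n/m)\to\lambda\in\mathbb R$, it gives a normal limit with the same variance and with mean
\[
\frac{\lambda\,L[H_{\gamma,\rho}]}{(1-\gamma-\rho)\,v^\gamma\,g(v,uv)\log v}.
\]
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The asymptotic normality of the CVaR-based Pickands estimator reduces to a central limit theorem for independent excesses. The restriction $\gamma<1/2$ makes their envelope $s^{-\beta}$ integrable to a power greater than two. The second-order conditions serve only to make one deterministic contrast negligible. No continuity or smoothness of $F$ is required.

\appendix
\section{Proofs}\label{app}

\noindent\textbf{Proof of Lemma \ref{lem:envelope}}
\begin{proof}
By \eqref{eq:first}, there is $c$ such that $U(2x)-U(x)\le c\,a(x)$ for all large $x$. Choose the integer $J\ge0$ with $2^J\le1/s<2^{J+1}$. Since $U$ is nondecreasing, telescoping and \eqref{eq:potter} give
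\[
0\le U(x/s)-U(x)\le c\sum_{j=0}^Ja(2^jx)\le2c\,a(x)\sum_{j=0}^J2^{j\beta}\le\frac{2c}{1-2^{-\beta}}\,s^{-\beta}a(x).\qedhere
\]
\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem:contrast}}
\begin{proof}
Let $\kappa\in RV_\alpha$ with $\alpha<1$, and let $\psi$ be measurable with $\psi(x)/\kappa(x)\to c\in\mathbb R$. For $0<s\le1$, the ratio $\psi(x/s)/\kappa(x)$ tends to $cs^{-\alpha}$. By \eqref{eq:potter} with $\alpha<\beta<1$, its modulus is at most $2(|c|+1)s^{-\beta}$ for all large $x$. Dominated convergence gives the following form of Karamata's theorem:
\begin{equation}\label{eq:karamata}
\frac1{\kappa(x)}\int_0^1\psi(x/s)\,ds\to\frac c{1-\alpha}.
\end{equation}

First take $\psi(x)=U(x/v)-U(x/(uv))$ and $\kappa=a$. By \eqref{eq:first}, $c=h_\gamma(v)-h_\gamma(uv)$, which is nonzero because $h_\gamma$ is strictly decreasing. By \eqref{eq:V}, the integral in \eqref{eq:karamata} is $V(v/x)-V(uv/x)$. This proves \eqref{eq:denominator}.

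Next take $\psi(x)=L[U(x/\cdot)]$ and $\kappa=aA\in RV_{\gamma+\rho}$. Since $L$ vanishes on constants and on $h_\gamma$, applying it to \eqref{eq:second} gives $c=L[H_{\gamma,\rho}]$. The integral is now $L[V(\cdot/x)]$, which proves \eqref{eq:bias}.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:cvar}}
\begin{proof}
We may take $X_i=U(r/\xi_i)$, where $\xi_1,\dots,\xi_n$ are independent and uniform on $(0,r)$. If $\xi_{(1)}\le\dots\le\xi_{(n)}$ are their order statistics, then $X_j^{(n)}=U(r/\xi_{(j)})$. The functions
\[
q_n(s):=\frac{U(r/s)-U(r)}{a(r)},\qquad 0<s<r,
\]
are nonincreasing and converge pointwise to $h_\gamma$. For fixed $t>0$ and large $n$, put
\[
f_{n,t}(s):=\frac{q_n(s)-q_n(t)}t\,\ind_{\{s\le t\}},\qquad S_n(t):=\sum_{i=1}^nf_{n,t}(\xi_i).
\]
Fix $\beta$ with $\max(\gamma,0)<\beta<1/2$. Lemma \ref{lem:envelope} at $x=r/t$, together with $a(r/t)/a(r)\to t^{-\gamma}$, gives the bound in
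\begin{equation}\label{eq:dominated}
0\le f_{n,t}(s)\le C_t\,s^{-\beta}\ind_{\{s\le t\}},\qquad
f_{n,t}(s)\to f_t(s):=\frac{h_\gamma(s)-h_\gamma(t)}t\,\ind_{\{s\le t\}} .
\end{equation}
By \eqref{eq:V} and \eqref{eq:dominated},
\begin{equation}\label{eq:mean}
ES_n(t)=m\int_0^tf_{n,t}(s)\,ds=m\,\frac{V(t/r)-U(r/t)}{a(r)}=O(m).
\end{equation}

\emph{Step 1: reduction to independent summands.} Let $k=[mt]$ and $N(s):=\#\{i:\xi_i\le s\}$. Compare
\[
k\,\frac{Y_k^{(n)}-U(r/t)}{a(r)}=\sum_{j=1}^k\{q_n(\xi_{(j)})-q_n(t)\}
\quad\text{with}\quad
tS_n(t)=\sum_{j=1}^{N(t)}\{q_n(\xi_{(j)})-q_n(t)\}.
\]
The sums differ in $|N(t)-k|$ terms, and in each of these $\xi_{(j)}$ lies between $\xi_{(k)}$ and $t$. Writing $\Delta_n(t)$ for the first sum minus the second, we obtain
\begin{equation}\label{eq:remainder}
|\Delta_n(t)|\le|N(t)-k|\;|q_n(\xi_{(k)})-q_n(t)| .
\end{equation}
The count $N(s)$ is binomial with mean $ms$ and variance at most $ms$. By Chebyshev's inequality, the first factor in \eqref{eq:remainder} is $O_p(\sqrt m)$. For the same reason, if $0<\varepsilon<t$, then $N(t-\varepsilon)<k\le N(t+\varepsilon)$ with probability tending to one. On this event $|\xi_{(k)}-t|\le\varepsilon$, so the second factor is at most
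\[
q_n(t-\varepsilon)-q_n(t+\varepsilon)\to h_\gamma(t-\varepsilon)-h_\gamma(t+\varepsilon).
\]
As $\varepsilon$ is arbitrary, the second factor is $o_p(1)$, and $\Delta_n(t)=o_p(\sqrt m)$. Moreover $mt/k=1+O(1/m)$, and $S_n(t)=O_p(m)$ by \eqref{eq:mean} and Markov's inequality. Hence
\begin{equation}\label{eq:linear}
\tilde B_n(t)=\frac{\sqrt m}k\{tS_n(t)+\Delta_n(t)\}-\frac{ES_n(t)}{\sqrt m}
=\frac{S_n(t)-ES_n(t)}{\sqrt m}+o_p(1).
\end{equation}

\emph{Step 2: Lyapunov's theorem.} Take finitely many $t_l>0$ and $c_l\in\mathbb R$, and put $\phi_n=\sum_lc_lf_{n,t_l}$ and $\phi=\sum_lc_lf_{t_l}$. By \eqref{eq:linear},
\[
\sum_lc_l\tilde B_n(t_l)=\sum_{i=1}^n\eta_{n,i}+o_p(1),\qquad
\eta_{n,i}:=\frac{\phi_n(\xi_i)-E\phi_n(\xi_i)}{\sqrt m}.
\]
For each $n$, the $\eta_{n,i}$ are independent and centered. Choose $p$ with $2<p<1/\beta$. By \eqref{eq:dominated} and dominated convergence,
\[
\sum_{i=1}^nE\eta_{n,i}^2=\int\phi_n^2-\frac1r\Big(\int\phi_n\Big)^2\to\int\phi^2,
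\qquad
\sum_{i=1}^nE|\eta_{n,i}|^p\le2^pm^{1-p/2}\int|\phi_n|^p\to0,
\]
with integrals over $(0,\infty)$. Thus $\sum_i\eta_{n,i}\xrightarrow{d}\mathcal N(0,\int\phi^2)$ by Lyapunov's theorem (or by Chebyshev's inequality if $\int\phi^2=0$). The Cram\'er--Wold device gives joint normal limits with covariances $\int f_{t_1}f_{t_2}$. For $t_1\le t_2$, the substitution $s=t_1w$ and \eqref{eq:cocycle} yield
\[
\int f_{t_1}f_{t_2}=\frac{t_1^{-2\gamma}}{t_2}\int_0^1h_\gamma(w)\{h_\gamma(w)-h_\gamma(t_2/t_1)\}\,dw .
\]
This equals \eqref{eq:cov}, since $\int_0^1h_\gamma=1/(1-\gamma)$ and $\int_0^1h_\gamma^2=2/\{(1-\gamma)(1-2\gamma)\}$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:main}}
\begin{proof}
By \eqref{eq:denominator} and Theorem \ref{thm:cvar},
\[
T_n:=\frac{Y_{[vm]}^{(n)}-Y_{[uvm]}^{(n)}}{a(r)}
=\frac{V(v/r)-V(uv/r)}{a(r)}+\frac{\tilde B_n(v)-\tilde B_n(uv)}{\sqrt m}\xrightarrow{p}g(v,uv)\ne0 .
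\]
On the event $T_n\ne0$, the definitions give the identity
\[
\sqrt m\,(R_n-v^\gamma)\,T_n=L[\tilde B_n]+\sqrt m\,\frac{L[V(\cdot/r)]}{a(r)} .
\]
The first term on the right converges in law to $\mathcal N(0,\sigma_\gamma^2(u,v))$ by Theorem \ref{thm:cvar}. The second is $O(\sqrt m\,A(r))=o(1)$ by \eqref{eq:bias} and Condition \ref{cond2}. By Slutsky's lemma,
\[
\sqrt m\,(R_n-v^\gamma)\xrightarrow{d}\mathcal N\big(0,\sigma_\gamma^2(u,v)/g^2(v,uv)\big).
\]
In particular, $R_n$ is defined and positive with probability tending to one. The map $x\mapsto\log x/\log v$ has value $\gamma$ and derivative $1/(v^\gamma\log v)$ at $v^\gamma$, so the delta method completes the proof.
\end{proof}

\noindent\textbf{Proof of Corollary \ref{cor:process} (not used above)}
\begin{proof}
Keep the notation of the proof of Theorem \ref{thm:cvar}, and fix $I=[t_0,t_1]\subset(0,\infty)$. The functions $q_n(t)$ and $q_n(\xi_{([mt])})$ are monotone in $t$ and converge pointwise in probability to the continuous function $h_\gamma$. They therefore converge uniformly on $I$, in probability. Doob's inequality for the martingale $(N(t)-mt)/(1-t/r)$ gives $\sup_I|N(t)-mt|=O_p(\sqrt m)$. Also $\sup_IS_n=O_p(m)$, because $tS_n(t)$ is nondecreasing. By \eqref{eq:remainder}, the expansion \eqref{eq:linear} thus holds uniformly on $I$. Its leading term is $t^{-1}Z_n(q_n(t))$, where
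\[
Z_n(z):=\frac1{\sqrt m}\sum_{i=1}^n\big\{(q_n(\xi_i)-z)_+-E(q_n(\xi_i)-z)_+\big\}.
\]

Let $K=[h_\gamma(2t_1),h_\gamma(t_0/2)]$. For large $n$ we have $q_n(I)\subset K$ and $q_n(3t_1)\le h_\gamma(2t_1)$. For $z,z'\in K$, it follows that $|(q_n(s)-z)_+-(q_n(s)-z')_+|\le|z-z'|\ind_{\{s\le3t_1\}}$, and so
\[
E\{Z_n(z)-Z_n(z')\}^2\le3t_1(z-z')^2 .
\]
By Kolmogorov's criterion \citep[Theorem 12.3]{Billingsley}, continuous processes obeying such a bound are asymptotically equicontinuous in probability. Hence $\tilde B_n(t)=t^{-1}Z_n(h_\gamma(t))+o_p(1)$ uniformly on $I$, with an asymptotically equicontinuous leading term. Together with Theorem \ref{thm:cvar}, this gives weak convergence on every such $I$, and so in $D(0,\infty)$, to the continuous centered Gaussian process with covariance $\sigma$. That process has the law of $\tilde B$, since the stochastic Fubini theorem gives $\tilde B(t)=\int f_t\,dW$.
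\end{proof}

\begin{thebibliography}{99}

\bibitem[Billingsley(1968)]{Billingsley}
P. Billingsley. \emph{Convergence of Probability Measures}. Wiley, 1968.

\bibitem[Bingham et~al.(1987)]{BGT}
N. H. Bingham, C. M. Goldie, and J. L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem[Brazauskas et~al.(2008)]{BJPZ}
V. Brazauskas, B. L. Jones, M. L. Puri, and R. Zitikis. Estimating conditional tail expectation with actuarial applications in view. \emph{Journal of Statistical Planning and Inference}, 138:3590--3604, 2008.

\bibitem[Chen(2021)]{Chen}
T. Chen. \emph{Risk Management Approaches in Statistical Applications}. PhD thesis, Stony Brook University, 2021.

\bibitem[Cs\"org\H{o} et~al.(1991)]{CHM}
S. Cs\"org\H{o}, E. Haeusler, and D. M. Mason. The asymptotic distribution of extreme sums. \emph{Annals of Probability}, 19:783--811, 1991.

\bibitem[Cs\"org\H{o} and Mason(1985)]{CM}
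S. Cs\"org\H{o} and D. M. Mason. Central limit theorems for sums of extreme values. \emph{Mathematical Proceedings of the Cambridge Philosophical Society}, 98:547--558, 1985.

\bibitem[Daouia et~al.(n.d.)]{DHS}
A. Daouia, J. Hachem, and G. Stupfler. Extreme value inference for heterogeneous heavy-tailed data: A derandomization theory. Working paper, Toulouse School of Economics. \url{https://www.tse-fr.eu/node/142123}.

\bibitem[de~Haan and Ferreira(2006)]{dHF}
L. de Haan and A. Ferreira. \emph{Extreme Value Theory: An Introduction}. Springer, 2006.

\bibitem[Dekkers and de~Haan(1989)]{DdH}
A. L. M. Dekkers and L. de Haan. On the estimation of the extreme-value index and large quantile estimation. \emph{Annals of Statistics}, 17:1795--1832, 1989.

\bibitem[Drees(1998)]{Drees}
H. Drees. On smooth statistical tail functionals. \emph{Scandinavian Journal of Statistics}, 25:187--210, 1998.

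\bibitem[Li and Polak(2024a)]{LPa}
Y. Li and P. Polak. Asymptotic normality of the Conditional Value-at-Risk based Pickands estimator. arXiv:2401.11096, 2024a.

\bibitem[Li and Polak(2024b)]{LPb}
Y. Li and P. Polak. Smoothing the Conditional Value-at-Risk based Pickands estimators. arXiv:2409.15677, 2024b.

\bibitem[Lo(1989)]{Lo}
G. S. Lo. A note on the asymptotic normality of sums of extreme values. \emph{Journal of Statistical Planning and Inference}, 22:127--136, 1989.

\bibitem[Pickands(1975)]{Pickands}
J. Pickands. Statistical inference using extreme order statistics. \emph{Annals of Statistics}, 3:119--131, 1975.

\bibitem[Resnick and St\u{a}ric\u{a}(1999)]{RS}
S. Resnick and C. St\u{a}ric\u{a}. Smoothing the moment estimator of the extreme value parameter. \emph{Extremes}, 1:263--293, 1999.

\bibitem[Rockafellar and Uryasev(2002)]{RU}
R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. \emph{Journal of Banking \& Finance}, 26:1443--1471, 2002.

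\bibitem[Segers(2005)]{Segers}
J. Segers. Generalized Pickands estimators for the extreme value index. \emph{Journal of Statistical Planning and Inference}, 128:381--396, 2005.

\bibitem[Wei and Zitikis(2022)]{WZ}
Y. Wei and R. Zitikis. Assessing the difference between integrated quantiles and integrated cumulative distribution functions. arXiv:2210.16880, 2022.

\bibitem[Yun(2002)]{Yun}
S. Yun. On a generalized Pickands estimator of the extreme value index. \emph{Journal of Statistical Planning and Inference}, 102:389--409, 2002.

\end{thebibliography}

\end{document}
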